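\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bx}{\mathbf x}
\newcommand{\bd}{\mathbf d}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bk}{\mathbf k}

\begin{document}
\title{A Counting Proof of the Positivstellensatz for Multi-Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Sun and Toh proved that a multi-form which is positive on a product of simplices acquires positive coefficients when it is multiplied by high powers of the sums of its groups of variables. They deduced the convergence of a hierarchy of doubly nonnegative (DNN) relaxations for nonnegative rank-one approximation of tensors. We prove this Positivstellensatz by summing one array of tensor entries along its rows and along its columns. The proof uses no multinomial coefficient, no auxiliary polynomial and no uniform convergence, and it does not assume P\'olya's theorem. The same few lines give explicit exponents, from which a rate of convergence for the DNN hierarchy follows.
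\end{abstract}
\keywords{Tensor, multi-form, Positivstellensatz, P\'olya's theorem, double counting, doubly nonnegative relaxation}
\subjclass[2020]{15A69; 14P10; 90C22}
\maketitle

\section{Introduction}\label{sec:introduction}
Two basic questions about a real tensor are how well it can be approximated by a nonnegative rank-one tensor and whether it is copositive. Each amounts to minimizing a multi-form over nonnegative unit vectors. Hu, Sun and Toh \cite{HST} approach this minimum through a hierarchy of \textit{doubly nonnegative (DNN) relaxations}. Their main theoretical result is a Positivstellensatz on products of simplices \cite[Proposition~3.3]{HST}, which implies that the hierarchy converges \cite[Proposition~3.5]{HST}.

For a single simplex the Positivstellensatz is P\'olya's theorem \cite{P-28,HLP-52}, of which there are two standard proofs. P\'olya's own proof finds a closed formula for each coefficient, recognizes it as a value of a perturbed polynomial, and lets the perturbation tend to zero. A concise account is \cite[Lemma~3]{S-04}. This is the method of \cite{HST}, and its refinements give the exponent bounds of Powers and Reznick \cite{PR-01} and of de Klerk, Laurent and Parrilo \cite{KLP-06}. The other proof invokes the representation theorem for archimedean semirings, see \cite[Example~8.2.15]{S-22}. Baldi, Sinn, Telek and Weigert \cite{BSTW-25} take that route to toric extensions, which cover products of simplices. Such products have also been treated in robust control \cite{OBP-08}.

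This article gives a proof by \textit{double counting}. We index the terms of a polynomial by ordered words, as one indexes the entries of a tensor, and we never collect equal monomials. The product to be examined is then obtained by reading a word at distinct positions, while a value of the given form is obtained by reading it at arbitrary positions. In a long word, almost all choices of positions are distinct, and this finishes the proof.

The last observation is borrowed from probability. It is the comparison of sampling with and without replacement, used by Hoeffding \cite{H-48} for $U$-statistics, quantified by Freedman \cite{F-77}, and applied by Diaconis and Freedman \cite{DF-80} to prove a finite de Finetti theorem. Our argument can be read as a dual form of theirs. In optimization, de Klerk, Laurent and Sun \cite{KLS-14} use sampling without replacement to analyze grid bounds on the simplex, and Bekker \cite[Section~3]{B-26} describes the duals of P\'olya-type cones by tensors that count choices of distinct positions in a word. What we offer is the short direct proof; none of these results is needed in it.

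Section~\ref{sec:preliminary} fixes the notation. The Positivstellensatz is proved in Section~\ref{sec:positive} and applied to the DNN hierarchy in Section~\ref{sec:dnn}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:con} compares the proof with the earlier ones.

\section{Preliminaries}\label{sec:preliminary}
\subsection{Multi-forms}
Write $[n]:=\{1,\dots,n\}$, let $\mathbf e$ be the vector of all ones, and let $\bx=(\bx^{(1)},\dots,\bx^{(p)})$ range over $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_p}$. A \textit{multi-form of degree} $\bk\in\mathbb N^p$ is a polynomial that is homogeneous of degree $k_i$ in $\bx^{(i)}$ for every $i$. It has \textit{positive coefficients} if every monomial of degree $\bk$ occurs in it with a positive coefficient. Put
\[
L^{\bk}:=\prod_{i=1}^p(\mathbf e^{\mathsf T}\bx^{(i)})^{k_i},\qquad
\Delta:=\{\bx\geq\mathbf 0\colon \mathbf e^{\mathsf T}\bx^{(i)}=1\ \text{for all }i\}.
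\]
The set $\Delta$ is the \textit{joint simplex}.

\subsection{Words and tensors}
A \textit{word} of length $\bk$ is a tuple $w=(w_1,\dots,w_p)$ of maps $w_i\colon[k_i]\to[n_i]$. We call $w_i(j)$ the letter at position $j$ of group $i$. Let $W_{\bk}$ be the set of these words, and put
\[
\bx_w:=\prod_{i=1}^p\prod_{j=1}^{k_i}x^{(i)}_{w_i(j)},\qquad\text{so that}\qquad L^{\bk}=\sum_{w\in W_{\bk}}\bx_w.
\]
Every monomial of degree $\bk$ equals $\bx_w$ for at least one $w\in W_{\bk}$. A multi-form $f$ of degree $\bd$ can therefore be written as
\begin{equation}\label{eq:tensor}
f=\sum_{u\in W_{\bd}}a_u\bx_u.
\end{equation}
Any such tensor $(a_u)$ will do, symmetric or not. We set
\[
\mu:=\min_{\bx\in\Delta}f(\bx),\qquad M:=\max_{u\in W_{\bd}}a_u.
\]
Then $\mu\leq M$, because $f\leq ML^{\bd}=M$ on $\Delta$.

\section{Homogeneous Polynomials}\label{sec:homo}
\subsection{A Positivstellensatz}\label{sec:positive}
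The following is \cite[Proposition~3.3]{HST}, with the exponents made explicit.

\begin{proposition}\label{prop:positive}
Let the multi-form $f$ in \eqref{eq:tensor} be positive on $\Delta$. Then $L^{\br}f$ has positive coefficients for all sufficiently large $r_1,\dots,r_p$. It suffices that the integers $s_i:=d_i+r_i$ be positive and satisfy
\begin{equation}\label{eq:bound}
\sum_{i=1}^p\frac{d_i(d_i-1)}{2s_i}<\frac{\mu}{M}.
\end{equation}
\end{proposition}

\begin{proof}
Let $T$ be the set of tuples $t=(t_1,\dots,t_p)$ of maps $t_i\colon[d_i]\to[s_i]$. Reading a word $w\in W_{\bs}$ at the positions chosen by $t$ gives the word $w\circ t:=(w_1\circ t_1,\dots,w_p\circ t_p)\in W_{\bd}$. Call $t$ \textit{injective} if every $t_i$ is injective, and let $q$ be the proportion of $t\in T$ that are not. Each of the equalities $t_i(j)=t_i(j')$ with $j<j'$ holds for a proportion $1/s_i$ of $T$, so
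\begin{equation}\label{eq:collision}
q\leq\sum_{i=1}^p\frac{d_i(d_i-1)}{2s_i}.
\end{equation}
We sum the numbers $a_{w\circ t}$ in two ways.

\textit{Fix an injective $t$.} To choose $w\in W_{\bs}$ is to choose the word $u=w\circ t\in W_{\bd}$ and, independently, the word $v\in W_{\br}$ in the remaining positions. Since $\bx_w=\bx_u\bx_v$,
\begin{equation}\label{eq:row}
\sum_{w\in W_{\bs}}a_{w\circ t}\,\bx_w=L^{\br}f.
\end{equation}

\textit{Fix a word $w$.} Let $\bar w\in\Delta$ list the frequencies of its letters, that is, $\bar w^{(i)}_m:=|w_i^{-1}(m)|/s_i$. We have $w\circ t=u$ exactly when each $t_i(j)$ lies in $w_i^{-1}(u_i(j))$. The proportion of such $t$ is thus the value of the monomial $\bx_u$ at $\bar w$, and
\begin{equation}\label{eq:column}
\frac1{|T|}\sum_{t\in T}a_{w\circ t}=f(\bar w).
\end{equation}

Now add \eqref{eq:row} over all injective $t$, divide by $|T|$, and use \eqref{eq:column}:
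\begin{equation}\label{eq:main}
(1-q)L^{\br}f=\sum_{w\in W_{\bs}}c_w\bx_w,\qquad
c_w:=f(\bar w)-\frac1{|T|}\sum_{t\text{ not injective}}a_{w\circ t}\ \geq\ \mu-qM.
\end{equation}
By \eqref{eq:bound} and \eqref{eq:collision} we have $q<\mu/M\leq1$. Hence $1-q$ and all the $c_w$ are positive.
\end{proof}

The derivation of \eqref{eq:main} uses neither \eqref{eq:bound} nor the sign of $f$. Moreover, $q<1$ always holds, because $s_i\geq d_i$.

For $p=1$, Proposition~\ref{prop:positive} is P\'olya's theorem with the exponent $r>\frac{d(d-1)}2\frac M\mu-d$. With a symmetric tensor, this recovers the bound of \cite{PR-01} in the sharpened form of \cite{KLP-06}.

\subsection{DNN relaxation}\label{sec:dnn}
Now let $f$ be any multi-form of even degree $\bd=2\tau$. Put $g:=\prod_{i=1}^p\|\bx^{(i)}\|^{d_i}$ and
\[
f_{\min}:=\min\{f(\bx)\colon\bx\geq\mathbf 0,\ \|\bx^{(i)}\|=1\ \text{for all }i\}.
\]
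Let $\Sigma^+_{2\bk}$ be the convex cone generated by the monomials of degree $2\bk$ and the squares of multi-forms of degree $\bk$. The hierarchy of \cite{HST} has the optimal values
\[
\gamma_\eta:=\sup\{\gamma\colon L^{2\eta}(f-\gamma g)\in\Sigma^+_{\bd+2\eta}\},\qquad\eta\in\mathbb N^p.
\]
The value $f_{\rm dnn}$ of the basic DNN relaxation is the infimum of $y(f)$ over the linear functionals $y$ on multi-forms of degree $\bd$ that satisfy $y(g)=1$ and are nonnegative on $\Sigma^+_{\bd}$. The latter condition says that the moment matrix of $y$ is doubly nonnegative.

The next result is \cite[Proposition~3.5]{HST} with a rate added.

\begin{proposition}\label{prop:convergence}
We have $f_{\rm dnn}\leq\gamma_\eta\leq\gamma_{\bar\eta}\leq f_{\min}$ whenever $\eta\leq\bar\eta$. Suppose that $\bs:=\bd+2\eta$ has positive entries, let $q$ be the proportion defined above, and let $M_0$ be the largest entry of a tensor representing $f-f_{\min}g$. Then
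\begin{equation}\label{eq:rate}
f_{\min}-\gamma_\eta\leq\frac{q}{1-q}\,M_0\prod_{i=1}^pn_i^{\tau_i}.
\end{equation}
In particular, $\gamma_\eta\to f_{\min}$ as $\min_i\eta_i\to\infty$, with error $O(1/\min_i\eta_i)$.
\end{proposition}

\begin{proof}
Members of $\Sigma^+_{\bd+2\eta}$ are nonnegative for $\bx\geq\mathbf 0$, so evaluation at a point attaining $f_{\min}$ gives $\gamma_\eta\leq f_{\min}$. Multiplication by $(\mathbf e^{\mathsf T}\bx^{(i)})^2$ sends squares to squares and monomials to sums of monomials, so $\gamma_\eta\leq\gamma_{\bar\eta}$.

The inequality $f_{\rm dnn}\leq\gamma_{\mathbf 0}$ is the usual duality argument. Let $\mathbf z$ be the vector of monomials of degree $\tau$. The linear map $S\mapsto\mathbf z^{\mathsf T}S\mathbf z$ from symmetric matrices to multi-forms of degree $\bd$ is onto, and hence open. It sends a positive definite diagonal matrix to $g$, so $g$ is interior to $\Sigma^+_{\bd}$. If $\gamma>\gamma_{\mathbf 0}$, then $f-\gamma g\notin\Sigma^+_{\bd}$, and separation gives a functional $y\neq0$ that is nonnegative on $\Sigma^+_{\bd}$ and has $y(f-\gamma g)\leq0$. As $g$ is interior, $y(g)>0$. Scaling to $y(g)=1$ shows that $f_{\rm dnn}\leq\gamma$.

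It remains to prove \eqref{eq:rate}. By homogeneity, $h:=f-f_{\min}g$ has minimum $0$ on $\Delta$, so $c:=qM_0/(1-q)\geq0$. By \eqref{eq:main} applied to $h$, the multi-form $L^{2\eta}(h+cL^{\bd})$ has nonnegative coefficients. Raise the identities
\[
n_i\|\bx^{(i)}\|^2=(\mathbf e^{\mathsf T}\bx^{(i)})^2+\sum_{j<k}\big(x^{(i)}_j-x^{(i)}_k\big)^2
\]
to the powers $\tau_i$ and multiply them. This gives $Ng=L^{\bd}+\sigma$, where $N:=\prod_in_i^{\tau_i}$ and $\sigma$ is a sum of squares of multi-forms of degree $\tau$. Therefore
\[
L^{2\eta}\big(f-(f_{\min}-cN)g\big)=L^{2\eta}(h+cL^{\bd})+cL^{2\eta}\sigma\in\Sigma^+_{\bd+2\eta},
\]
which is \eqref{eq:rate}. The last assertion follows from \eqref{eq:collision}.
\end{proof}

\section{Examples}\label{sec:examples}
The first example spells out \eqref{eq:main} for matrices. The second shows that the criterion $q<\mu/M$ obtained in the proof is sharp.

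\begin{example}[Quadratic Forms]
Let $p=1$ and $f=\bx^{\mathsf T}A\bx$. An element of $T$ is a pair of positions, and $s$ of the $s^2$ pairs are not injective. Thus $q=1/s$, and \eqref{eq:main} reads
\[
\Big(1-\frac1s\Big)(\mathbf e^{\mathsf T}\bx)^{s-2}\,\bx^{\mathsf T}A\bx
=\sum_{w\in W_s}\Big(\bar w^{\mathsf T}A\bar w-\frac1s\sum_m a_{mm}\bar w_m\Big)\bx_w.
\]
The expression in parentheses on the right is the one used by Bomze and de Klerk \cite{BK-02} to approximate the copositive cone.
\end{example}

\begin{example}[Sharpness]
Let $n_i=d_i\geq2$, let $s_i$ be a positive multiple of $d_i$ for every $i$, and let
\[
f=L^{\bd}-\lambda\prod_{i=1}^p\prod_{j=1}^{d_i}x^{(i)}_j,\qquad 0<\lambda<\prod_{i=1}^pd_i^{d_i}.
\]
Take $a_u=1-\lambda/\prod_id_i!$ if every $u_i$ is a permutation, and $a_u=1$ otherwise. Then $M=1$. By the inequality of arithmetic and geometric means, the minimum on $\Delta$ is attained at the barycenter and equals $\mu=1-\lambda\prod_id_i^{-d_i}$, which can be any number in $(0,1)$.

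Consider the monomial $\prod_{i,j}(x^{(i)}_j)^{s_i/d_i}$. Every word $w$ that produces it has $\bar w$ at the barycenter. If $t$ is not injective, then $w\circ t$ repeats a letter in some group, so $a_{w\circ t}=1$. Hence $c_w=\mu-q$ for all these words. It follows that $L^{\br}f$ has positive coefficients if and only if $q<\mu/M$.
\end{example}

\section{Conclusions}\label{sec:con}
P\'olya's method, even in its concise form \cite[Lemma~3]{S-04}, has three stages. One rearranges multinomial coefficients into a closed formula, introduces a family of falling-factorial polynomials, and shows that this family converges uniformly to the given form. To obtain an explicit exponent, one needs a further estimate based on the Vandermonde--Chu identity \cite{PR-01,KLP-06}. The algebraic method avoids these computations by relying on a more general representation theorem.

The proof of Proposition~\ref{prop:positive} needs none of these steps. The numbers $c_w$ necessarily agree with P\'olya's up to positive factors, but we never compute them. Their positivity comes from the two expansions \eqref{eq:row} and \eqref{eq:column} and the union bound \eqref{eq:collision}. The only analytic fact used is that a positive polynomial has a positive minimum on $\Delta$. The argument is the same for any number of groups of variables, and it also supplies the degree bound that was left for future work in \cite[Section~3.3]{HST}.

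\begin{thebibliography}{99}

\bibitem{BSTW-25}
L.~Baldi, R.~Sinn, M.~L. Telek and J.~Weigert, \textit{Toric extensions of P\'olya's theorem}, arXiv:2511.07342, 2025.

\bibitem{B-26}
B.~Bekker, \textit{Optimization hierarchies for extremal geometry through complete positivity}, arXiv:2609.34845, 2026.

\bibitem{BK-02}
I.~M. Bomze and E.~de Klerk, \textit{Solving standard quadratic optimization problems via linear, semidefinite and copositive programming}, J. Global Optim. 24 (2002), 163--185.

\bibitem{KLP-06}
E.~de Klerk, M.~Laurent and P.~A. Parrilo, \textit{A PTAS for the minimization of polynomials of fixed degree over the simplex}, Theoret. Comput. Sci. 361 (2006), 210--225.

\bibitem{KLS-14}
E.~de Klerk, M.~Laurent and Z.~Sun, \textit{An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution}, arXiv:1407.2108, 2014.

\bibitem{DF-80}
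P.~Diaconis and D.~Freedman, \textit{Finite exchangeable sequences}, Ann. Probab. 8 (1980), 745--764.

\bibitem{F-77}
D.~Freedman, \textit{A remark on the difference between sampling with and without replacement}, J. Amer. Statist. Assoc. 72 (1977), 681.

\bibitem{HLP-52}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \textit{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{H-48}
W.~Hoeffding, \textit{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. 19 (1948), 293--325.

\bibitem{HST}
S.~Hu, D.~Sun and K.-C. Toh, \textit{Best nonnegative rank-one approximations of tensors}, arXiv preprint, October 2018. Statement numbers refer to this version.

\bibitem{OBP-08}
R.~C.~L.~F. Oliveira, P.-A. Bliman and P.~L.~D. Peres, \textit{Robust LMIs with parameters in multi-simplex: existence of solutions and applications}, Proc. 47th IEEE Conference on Decision and Control, 2008.

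\bibitem{P-28}
G.~P\'olya, \textit{\"Uber positive Darstellung von Polynomen}, Vierteljschr. Naturforsch. Ges. Z\"urich 73 (1928), 141--145.

\bibitem{PR-01}
V.~Powers and B.~Reznick, \textit{A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra}, J. Pure Appl. Algebra 164 (2001), 221--229.

\bibitem{S-04}
M.~Schweighofer, \textit{A criterion for membership in archimedean semirings}, arXiv:math/0409443, 2004.

\bibitem{S-22}
M.~Schweighofer, \textit{Real algebraic geometry, positivity and convexity}, arXiv:2205.04211, 2022.

\end{thebibliography}
\end{document}
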